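# A Short Proof of the Consistency of the EBC-Estimator of a Multidimensional Bayesian Threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** estimator; multidimensional Bayesian threshold; mixture with varying concentrations; smoothed empirical risk.

**Mathematics Subject Classification:** 62G05, 62G20, 62H30.

## ABSTRACT

A short, self-contained proof is given of Kubaychuk's theorem on the convergence in probability of the empirical-Bayesian classification (EBC) estimator of a multidimensional threshold. The candidate thresholds are treated as critical points of a smoothed empirical risk, so no convergence of density estimators is needed. Two assumptions of the theorem, the lower restriction on the bandwidth and the square integrability of the kernel, turn out to be unnecessary.

## 1. INTRODUCTION

Mixtures of distributions have been studied since Newcomb [1] and Pearson [2]. When the concentrations are known and vary between observations, the components can be estimated nonparametrically. Weighted empirical distribution functions for this model were investigated by Maiboroda [3,4], and kernel density estimators by Sugakova [5].

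The EBC method uses both estimators to choose a classification threshold, such as the level of a medical marker above which a patient is declared ill. It finds the points where the estimated densities, multiplied by the prior probabilities, coincide, and keeps the point of least empirical risk. Ivan'ko and Maiboroda [6] treated one threshold. Two thresholds were considered in [7–9]. Kubaychuk [10, Theorem 3.2.1] established convergence in probability for two classes and a threshold of any dimension.

The proof in [10], the only one known to us for the general statement, has four ingredients:

1. the pointwise consistency of kernel density estimators, quoted from [5];
2. a sign-change argument that places a root near each true threshold;
3. a comparison of risks on two nested neighborhoods;
4. the uniform convergence of the weighted empirical distribution functions, used without proof.

We derive the theorem from the fourth ingredient, which we also prove. The equation that defines the candidates says that the gradient of a smoothed empirical risk vanishes. An interior minimizer of that risk is therefore a candidate. It is nearly optimal, because the smoothed risk is uniformly close to the true one.

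The tools are classical. The uniform consistency of kernel distribution function estimators goes back to Nadaraya [11]; see also [12]. Our first lemma is the usual Glivenko–Cantelli grid argument, and our last step is the usual argument for approximate minimizers [13, Theorems 19.1 and 5.7]. For unmixed samples, empirical and kernel estimators of a cutoff were compared in [14,15], kernel classifiers with several crossings were studied in [16], and empirical risk minimization with several thresholds in [17]. What we add is the use of the smoothed minimizer as a comparison point for the EBC-estimator.

One hypothesis needs care. The proof in [10] takes the unique minimum of the risk to be well separated. We state this requirement explicitly and show in Section 3.2 that the theorem is false without it.

## 2. SETTING OF THE PROBLEM

An object belongs to class $s\in\{1,2\}$ with known probability $p_s$, where $p_1+p_2=1$. In class $s$, its observed characteristic has an unknown distribution function $H_s$ with a continuous density $h_s$. Put

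$$D=p_1H_1-p_2H_2 .$$

Thresholds $t_1<\dots<t_n$ divide the line into $n+1$ intervals. The rule $g_{\mathbf t}$ of type $r\in\{1,2\}$ assigns class $r$ to the leftmost interval and then alternates the classes. Fix $n$ and $r$. The probability of error is

$$L(\mathbf t)=c+\sum_{i=1}^n\sigma_iD(t_i),\qquad \sigma_i=(-1)^{i+r-1}, \tag{1}$$

where $c$ is the prior probability of the class not assigned to the rightmost interval. Formula (1) covers all four risks $L^1_{2m-1}$, $L^2_{2m-1}$, $L^1_{2m}$, $L^2_{2m}$ of [10]. As there, it defines $L$ on all of $\mathbb R^n$.

The learning sample consists of independent variables $\xi_j=\xi_{j:N}$, $1\le j\le N$, with

$$P\{\xi_j<x\}=w_jH_1(x)+(1-w_j)H_2(x),$$

where the concentrations $w_j=w_{j:N}\in[0,1]$ are known. Let $S_N^l=N^{-1}\sum_jw_j^l$ and $\Delta_N=S_N^2-(S_N^1)^2$. For $\Delta_N>0$, define the weights

$$a_j^1=\frac{(1-S_N^1)w_j-(S_N^1-S_N^2)}{\Delta_N},\qquad a_j^2=\frac{S_N^2-S_N^1w_j}{\Delta_N}$$

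and the estimators

$$\widehat H_s(x)=\frac1N\sum_{j=1}^Na_j^s\,1\{\xi_j<x\},\qquad \widehat h_s(x)=\frac1{Nk_N}\sum_{j=1}^Na_j^sK\Big(\frac{x-\xi_j}{k_N}\Big).$$

Here $K$ is a probability density and $k_N>0$ is a bandwidth.

Each numerator of a weight is a difference of two numbers in $[0,1]$, so $|a_j^s|\le1/\Delta_N$. Direct summation gives $N^{-1}\sum_ja_j^s=1$ and $N^{-1}\sum_ja_j^sw_j=1\{s=1\}$, so $E\widehat H_s=H_s$. Thus $D_N=p_1\widehat H_1-p_2\widehat H_2$ satisfies

$$D_N(x)=\frac1N\sum_{j=1}^Nb_j1\{\xi_j<x\},\qquad |b_j|\le\frac1{\Delta_N},\qquad ED_N(x)=D(x), \tag{2}$$

where $b_j=p_1a_j^1-p_2a_j^2$.

The empirical risk $L_N$ is given by (1) with $D_N$ in place of $D$. The set of candidates is

$$T_N=\{x\in\mathbb R:\ p_1\widehat h_1(x)-p_2\widehat h_2(x)=0\}.$$

For an open set $\Theta\subseteq\mathbb R^n$ of admissible thresholds, the EBC-estimator is

$$\widehat{\mathbf t}_N\in\operatorname*{arg\,min}_{\mathbf t\in T_N^n\cap\Theta}L_N(\mathbf t). \tag{3}$$

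Since $L_N$ takes finitely many values, the minimum is attained whenever $T_N^n\cap\Theta$ is nonempty. Ties may be resolved by any measurable rule. If the set is empty, the estimator is given an arbitrary value.

**The setting of [10] is $\Theta=\mathbb R^n$.** In that case (3) splits into the $n$ problems of minimizing $\sigma_iD_N$ over $T_N$, which is the coordinatewise definition used there. Allowing other sets $\Theta$ costs nothing in the proof and is useful in Remark 3.2.1.

## 3. MAIN RESULTS

### 3.1. The Convergence in Probability of the EBC-Estimator

We use the following conditions.

**(A).** The function $L$ has a unique point of global minimum $\mathbf t^B$ in $\Theta$.

**(B).** $\liminf_{N\to\infty}\Delta_N>0$.

Condition (B) follows from condition $(B_k)$ of [10], under which $\Delta_N$ has a positive limit. The minimum in (A) is *well separated* if

$$\inf\{L(\mathbf t):\ \mathbf t\in\Theta,\ |\mathbf t-\mathbf t^B|\ge\delta\}>L(\mathbf t^B)\quad\text{for every }\delta>0. \tag{4}$$

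For $\Theta=\mathbb R^n$, this says that the minimum remains unique when the values $t_i=\pm\infty$ are admitted. It is the form in which (A) is used in [10], in the proof of Lemma 3.2.2.

Write $\|f\|=\sup_x|f(x)|$.

**Lemma 3.1.1.** *If (B) holds, then $\|D_N-D\|\to0$ in probability.*

**Proof.** Fix $m$ and choose $-\infty=x_0<\dots<x_m=+\infty$ so that $H_1+H_2$ increases by $2/m$ between consecutive points. Let $\nu_l$ be the fraction of the sample in $[x_l,x_{l+1})$. Then $E\nu_l\le2/m$, and for $x$ in this interval (2) gives

$$|D_N(x)-D(x)|\le|D_N(x_l)-D(x_l)|+\frac{\nu_l}{\Delta_N}+\frac2m .$$

By independence, $\operatorname{Var}D_N(x_l)\le1/(N\Delta_N^2)$ and $\operatorname{Var}\nu_l\le1/N$. Since $\Delta_N\le1$,

$$E\|D_N-D\|\le\sum_{l=0}^{m-1}E\Big(|D_N(x_l)-D(x_l)|+\frac{|\nu_l-E\nu_l|}{\Delta_N}\Big)+\frac4{m\Delta_N}\le\frac1{\Delta_N}\Big(\frac{2m}{\sqrt N}+\frac4m\Big).$$

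Let $N\to\infty$ and then $m\to\infty$. ∎

**Lemma 3.1.2.** *Let (B) hold, let $K$ be continuous, and let $k_N\to0$. Then the function*

$$\widetilde D_N(x)=\int D_N(x-k_Ny)K(y)\,dy$$

*has derivative $p_1\widehat h_1-p_2\widehat h_2$ everywhere, and $\|\widetilde D_N-D\|\to0$ in probability.*

**Proof.** By (2), $\widetilde D_N(x)=N^{-1}\sum_jb_j\int_{-\infty}^{(x-\xi_j)/k_N}K(y)\,dy$, which gives the derivative. Since $K$ is a probability density,

$$\|\widetilde D_N-D\|\le\|D_N-D\|+\int\|D(\cdot-k_Ny)-D\|\,K(y)\,dy .$$

The first term tends to zero in probability by Lemma 3.1.1. The second tends to zero by dominated convergence, because $D$ is bounded and uniformly continuous. ∎

**Theorem 3.1.1.** *Let (A) and (B) hold, let $K$ be continuous, and let $k_N\to0$. Then $P\{T_N^n\cap\Theta\ne\varnothing\}\to1$ and $L(\widehat{\mathbf t}_N)\to L(\mathbf t^B)$ in probability. If the minimum is well separated, then*

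$$\widehat{\mathbf t}_N\to\mathbf t^B\quad\text{in probability as }N\to\infty .$$

**Proof.** Define $\widetilde L_N$ by (1) with $\widetilde D_N$ in place of $D$. By the lemmas,

$$\varepsilon_N=\max\{\|L_N-L\|,\ \|\widetilde L_N-L\|\}\to0\quad\text{in probability}.$$

Fix a closed ball $U\subset\Theta$ centered at $\mathbf t^B$. By (A) and compactness, $\gamma=\min_{\partial U}L-L(\mathbf t^B)>0$. Let $\mathbf s$ minimize $\widetilde L_N$ on $U$. Then

$$L(\mathbf s)\le\widetilde L_N(\mathbf s)+\varepsilon_N\le\widetilde L_N(\mathbf t^B)+\varepsilon_N\le L(\mathbf t^B)+2\varepsilon_N. \tag{5}$$

Suppose that $2\varepsilon_N<\gamma$, an event whose probability tends to one. By (5), $\mathbf s$ is an interior point of $U$, so all partial derivatives $\sigma_i\widetilde D_N'(s_i)$ of $\widetilde L_N$ vanish there. By Lemma 3.1.2, this means that $\mathbf s\in T_N^n\cap\Theta$. Hence (3) and (5) give

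$$L(\mathbf t^B)\le L(\widehat{\mathbf t}_N)\le L_N(\widehat{\mathbf t}_N)+\varepsilon_N\le L_N(\mathbf s)+\varepsilon_N\le L(\mathbf s)+2\varepsilon_N\le L(\mathbf t^B)+4\varepsilon_N .$$

Thus $L(\widehat{\mathbf t}_N)\to L(\mathbf t^B)$ in probability. Under (4), it follows that $P\{|\widehat{\mathbf t}_N-\mathbf t^B|\ge\delta\}\to0$ for every $\delta>0$. ∎

**Remark 3.1.1.** Taking $\Theta=\mathbb R^n$ gives Theorem 3.2.1 of [10] for both types of rule and every $n$. The assumptions $Nk_N\to\infty$ and $\int K^2<\infty$ made there were not used.

The theorem holds even when the density estimators are inconsistent. For example, let $K$ be supported in $[-1,1]$ and let $k_N=N^{-2}$. Then, for each fixed $x$,

$$P\{\widehat h_s(x)\ne0\}\le\sum_jP\{|\xi_j-x|\le k_N\}=O(1/N).$$

### 3.2. The Condition on the Minimum

This subsection discusses the hypotheses and is not needed for the proof. We first show that uniqueness among finite thresholds cannot replace (4), even under all the other assumptions of [10].

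**Example 3.2.1.** Take $n=1$, $r=2$, $\Theta=\mathbb R$, $p_1=1/3$ and $p_2=2/3$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put

$$\psi(t)=\frac{t^2}{1+t^2},\qquad H_1=\Phi,\qquad H_2=1-\tfrac12(1-\Phi)(1+\psi).$$

The function $H_2$ has limits $0$ and $1$, and $2H_2'=\varphi(1+\psi)-(1-\Phi)\psi'$ is continuous and positive. Indeed, $\psi'\le0$ for $t\le0$, while $\psi'<0.65<\sqrt{2/\pi}\le\varphi/(1-\Phi)$ for $t>0$. The risk is

$$L=\tfrac13+\tfrac13(1-\Phi)\psi .$$

Its only minimizer in $\mathbb R$ is $t^B=0$, but $L(+\infty)=L(0)=1/3$.

Let $K$ be continuous with compact support, and let $k_N$ be arbitrary. Let $w_j$ alternate between $1$ and $0$, so that $S_N^l\to1/2$ and $\Delta_N\to1/4$. For $N=2M$, the functions $\widehat H_1$ and $\widehat H_2$ are the ordinary empirical distribution functions of two independent samples of size $M$. Every sufficiently large $t$ lies in $T_N$ and has $L_N(t)=1/3$. Therefore $L_N(\widehat t_N)\le1/3$.

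By Donsker's theorem [13, Theorem 19.3], $\sqrt M(\widehat H_s-H_s)$ converges weakly in the uniform norm to $B_s\circ H_s$, where $B_1$ and $B_2$ are independent Brownian bridges. Hence $\sqrt M(L_N-L)$ converges weakly to a continuous process $Z$ for which $Z(0)$ is centered, normal and nondegenerate.

Choose $\delta>0$ with $P\{\inf_{|t|\le\delta}Z(t)>0\}>1/3$. For all large even $N$, with probability greater than $1/3$, we have $L_N>L\ge1/3$ throughout $[-\delta,\delta]$. On this event $|\widehat t_N|>\delta$. So $\widehat t_N$ does not converge to $t^B$ in probability.

**Remark 3.2.1.** For $\Theta=\mathbb R^n$, condition (A) forces $t_i^B=t_{i+2}^B$, since $\sigma_i=\sigma_{i+2}$. For three or more distinct thresholds one should therefore take $\Theta=\{t_1<\dots<t_n\}$, which Theorem 3.1.1 also covers.

For instance, suppose that $u=p_1h_1-p_2h_2$ has exactly $n$ zeros $t_1^B<\dots<t_n^B$ and changes sign at each. Take $r=1$ if $u>0$ to the left of $t_1^B$, and $r=2$ otherwise. Then

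$$L(\mathbf t)-L(\mathbf t^B)=\int_{\{g_{\mathbf t}\ne g_{\mathbf t^B}\}}|u(x)|\,dx .$$

This function is continuous on the compact set $\{-\infty\le t_1\le\dots\le t_n\le+\infty\}$ and vanishes only at $\mathbf t^B$. Thus (A) and (4) hold.

## 4. CONCLUSION

The consistency of the EBC-estimator follows from a uniform law of large numbers and the vanishing of a gradient at an interior minimum. One argument covers both types of rule, every dimension, and ordered as well as unrestricted thresholds. Any continuous probability kernel and any bandwidth tending to zero may be used.

## REFERENCES

1. S. Newcomb, *Am. J. Math.* 8 (1886), 343–366.
2. K. Pearson, *Philos. Trans. R. Soc. A* 185 (1894), 71–110.
3. R.E. Maiboroda, *Ukr. Math. J.* 48 (1996), 618–622.
4. R.E. Maiboroda, *Statistical Analysis of Mixtures, a Course of Lectures*, Kyiv University, Kyiv, Ukraine, 2003.
5. O.V. Sugakova, *Theory Probab. Math. Stat.* 59 (1999), 161–171.
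6. Yu.O. Ivan'ko, R.E. Maiboroda, *Theory Probab. Math. Stat.* 74 (2007), 37–47.
7. O. Kubajchuk, *Visn. Mat. Mekh. Kyiv. Univ. Im. Tarasa Shevchenka* 19 (2008), 47–51.
8. O.O. Kubaychuk, *Res. Bull. NTU Ukr. Kyiv Polytechnic Inst.* 4 (2010), 78–85.
9. O. Kubaychuk, *J. Adv. Math.* 12 (2016), 6261–6269.
10. O. Kubaychuk, EBC-estimator of multidimensional Bayesian threshold in case of two classes, *J. Stat. Theory Appl.* 19 (2020).
11. E.A. Nadaraya, *Theory Probab. Appl.* 9 (1964), 497–500.
12. J.E. Chacón, A. Rodríguez-Casal, *Stat. Probab. Lett.* 80 (2010), 1414–1419.
13. A.W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, UK, 1998.
14. F. Hsieh, B.W. Turnbull, *Stat. Sin.* 6 (1996), 47–62.
15. R. Fluss, D. Faraggi, B. Reiser, *Biom. J.* 47 (2005), 458–472.
16. P. Hall, K.-H. Kang, *Ann. Stat.* 33 (2005), 284–306.
17. L. Mohammadi, S. van de Geer, *J. Mach. Learn. Res.* 6 (2005), 2027–2047.
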